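# A square-root law for the gain of shortest-path networks with tuned synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jing and Meister showed that a linear network wired like a graph reports all shortest-path distances, provided its gain $\gamma$ is small. With equal synapses, a graph with $m$ edges can force $\gamma=e^{-\Omega(m)}$. We ask how much of this cost remains when each synapse is tuned to the graph. For excitatory networks on undirected or acyclic graphs, the best gain in the worst case is
$$\gamma=e^{-\Theta(\sqrt m)}.$$
Every such graph has a tuning that achieves this, and on the square grid no excitatory tuning does better. For general directed graphs with $N$ nodes, a gain of $\exp(-N^{2/3+o(1)})$ suffices. Complex synapses allow an inverse-polynomial gain on the grid, but we construct acyclic graphs on which even they require $\gamma\le\exp(-\Omega(m^{1/28}))$.

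## 1 Introduction

A recurrent network of linear units computes a matrix inverse. Jing and Meister [1] used this to solve the all-pairs-shortest-path problem. If $\mathbf A$ is the adjacency matrix of a graph and $\gamma$ is small, the logarithms to base $\gamma$ of the entries of $(\mathbf I-\gamma\mathbf A)^{-1}$ round to the graph distances. They call these logarithms the R-distance.

The signal falls by a factor of about $\gamma$ with each step, so the gain should be as large as possible. The obstacle identified in [1] is redundancy: if two nodes are joined by $S$ shortest paths, then $\gamma<1/S$, and $S$ can be exponential in the size of the graph. That argument assumes equal synapses. For a single pair of nodes, one could simply weaken the redundant routes. However, an edge that is redundant for one pair may be indispensable for another, and one set of synapses must serve all pairs.

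This paper measures the cost of that conflict. After defining the tuned circuit, we prove matching bounds for excitatory synapses on undirected and acyclic graphs. We then treat general directed graphs and synapses of arbitrary sign, where our bounds do not match. The two longest proofs are in the Appendix.

## 2 An analog circuit with tuned synapses

Graphs are unweighted, with $N$ nodes, $m\ge1$ edges, and no loops or multiple edges. Write $D(u,v)$ for the distance from $u$ to $v$.

A **network** on the graph is a complex matrix $\mathbf X$ of spectral radius below 1, with $X(u,v)=0$ unless an edge leads from $u$ to $v$. It is **excitatory** if its entries are nonnegative reals. Its response is $\mathbf Y=(\mathbf I-\mathbf X)^{-1}$. Thus $Y(u,v)$ is the total weight of the walks from $u$ to $v$, where the weight of a walk is the product of its synapses. The network is **correct at gain** $\gamma\in(0,1)$ if
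$$\gamma^{D(u,v)+1/2}<|Y(u,v)|<\gamma^{D(u,v)-1/2}\qquad\text{whenever }D(u,v)<\infty. \tag{1}$$
This says that $\log_\gamma|Y|$ rounds to $D$. We round to the nearest integer, whereas [1] rounds up, because a tuned network can err in either direction.

Write $\mathbf X=\gamma\mathbf B$, so that the circuit of [1] is the case $\mathbf B=\mathbf A$. Let $Z(u,v)$ be the total $\mathbf B$-weight of the *shortest* paths from $u$ to $v$, with $Z(u,u)=1$. The aim of tuning is to keep every $|Z(u,v)|$ near 1.

**Lemma 1.** *Suppose all entries of $\mathbf B$ have modulus at most 1, and $1/K\le|Z(u,v)|\le K$ whenever $D(u,v)<\infty$. Then $\gamma\mathbf B$ is correct at every gain $\gamma\le1/(8mK^3)$.*

*Proof.* The sum over walks converges absolutely, since $\gamma m<1$. Fix $u,v$ at finite distance $D$. Give the step $x\to y$ the slack $1+D(y,v)-D(x,v)\ge0$. The length of a walk from $u$ to $v$ is $D$ plus its total slack.

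If two nodes are joined by a walk of zero slack, the zero-slack walks between them are exactly their shortest paths. Hence the walks with a prescribed sequence of $j$ positive-slack steps contribute at most $\gamma^{D+j}K^{j+1}$ in modulus. It follows that
$$|\gamma^{-D}Y(u,v)-Z(u,v)|\le K\sum_{j\ge1}(2m\gamma K)^j\le\frac1{3K}.$$
So $\gamma^{-D}|Y(u,v)|$ lies between $1/(2K)$ and $2K$, and $2K<\gamma^{-1/2}$. ∎

**Example 2.1.** A chain of $m/4$ squares, joined at opposite corners, has $2^{m/4}$ shortest paths between its ends. With $\mathbf B=\mathbf A$, either rounding convention forces $\gamma<2^{-m/4}$. Conversely, Lemma 1 applies to $\mathbf A$ on any graph with $K=2^m$. The worst-case gain for equal synapses is therefore $e^{-\Theta(m)}$.

Our constructions use a standard way of breaking ties. Number the edges $1,\dots,m$. The **canonical path** from $u$ to $v$ is the shortest path $P$ that maximizes $\sum_{e\in P}2^e$. Subpaths of canonical paths are canonical. In particular, *two canonical paths that visit two nodes in the same order coincide between them*. In an undirected graph, the reverse of a canonical path is also canonical.

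## 3 The gain on undirected and acyclic graphs

### 3.1 An upper bound on the gain from the grid

In a grid, each edge lies on a row or a column, which is the only shortest path between its ends. These paths cannot be weakened much, and their edges recombine into many other shortest paths.

**Theorem 1.** *Let $M$ be sufficiently large. If an excitatory network on the undirected $M\times M$ grid is correct at gain $\gamma$, then*
$$\gamma<4M\,2^{-M/2}.$$
*This holds even if units may excite themselves. It also holds for the acyclic grid whose edges point right and up.*

*Proof.* Consider the undirected grid first. By splitting at the first visit to $x$, the walks from $u$ to $v$ that visit $x$ have total weight
$$\frac{Y(u,x)Y(x,v)}{Y(x,x)}\le\min\{Y(u,v),\ Y(u,x)Y(x,v)\}. \tag{2}$$

**Step 1: the gain tends to zero.** For neighbors $a,b$, Eqns 1 and 2 give $\gamma^{-1/2}>Y(a,a)>1+\gamma^{7/2}$. This forces $\gamma<0.7$.

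Let $u,v$ be opposite corners, and let $x_1,\dots,x_M$ be the diagonal that separates them. Each $x_i$ is at distance $M-1$ from both corners, and $D(x_i,x_j)=2|i-j|$. Let $f_i$ be the weight of the walks from $u$ to $x_i$ that meet the diagonal only at their end. From $Y(u,v)=\sum_if_iY(x_i,v)$ we get $\sum_if_i<\gamma^{M-2}$. Therefore
$$M\gamma^{M-1/2}<\sum_jY(u,x_j)=\sum_if_i\sum_jY(x_i,x_j)<\gamma^{M-5/2}\,\frac{1+\gamma^2}{1-\gamma^2},$$
and $M\gamma^2<3$. Consequently
$$n=\min\{M,\lfloor\gamma^{-1/2}/10\rfloor\}$$
tends to infinity with $M$.

**Step 2: straight paths carry their own signal.** For a path $P$, let $\omega(P)$ be the weight of the walks that follow $P$, with any number of self-steps. It is the product of the synapses on $P$ and the factors $1/(1-X(x,x))$ for the nodes $x$ of $P$.

Let $P$ be a straight segment with $n$ nodes, from $u$ to $v$. A walk that leaves $P$ visits one of at most $2n+2$ adjacent nodes $x$, each with $D(u,x)+D(x,v)=D(u,v)+2$. By Eqns 1 and 2, such walks weigh at most $(2n+2)\gamma^{1/2}Y(u,v)$.

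The walks that stay on $P$ and take their first backward step from $x'$ to $x$ weigh at most
$$\frac{Y(u,x)}{Y(x,x)}\,Y(x,x')\,Y(x',x)\,Y(x,v)\le\gamma\,Y(u,v).$$
Since $(2n+2)\gamma^{1/2}+n\gamma\le5n\gamma^{1/2}\le\tfrac12$, we conclude that
$$\omega(P)\ge\tfrac12Y(u,v)>\tfrac12\gamma^{n-1/2}. \tag{3}$$

**Step 3: recombination.** Take an $n\times n$ subgrid. Give each node two entrances (left and below) and two exits (right and above), and pair entrances with exits in one of the two possible ways. The $2^{n^2}$ choices yield distinct systems of $2n$ monotone paths, joining the outer entrances to the outer exits.

Every system uses each edge once and each node twice. Its product of $\omega$-values therefore equals that of the rows and columns, which exceeds $(\tfrac12\gamma^{n-1/2})^{2n}$ by Eqn 3.

Monotone paths are shortest paths, and the lengths in a system add up to $2n(n-1)$. For a fixed matching of outer entrances to outer exits, the products of all systems with that matching sum to at most the product of the $2n$ responses. By Eqn 1 this is below $\gamma^{2n(n-1)-n}$. There are at most $(2n)^{2n}$ matchings, so
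$$2^{n^2}\left(\tfrac12\gamma^{n-1/2}\right)^{2n}<(2n)^{2n}\gamma^{2n(n-1)-n}.$$
This simplifies to $\gamma<4n\,2^{-n/2}$. If $n<M$, then also $\gamma>(10n+10)^{-2}$, which is impossible for large $n$. Hence $n=M$.

In the acyclic grid, $\omega(P)=Y(u,v)$ for every straight segment, so Step 3 applies directly with $n=M$. ∎

The grid has $m=2M(M-1)$ edges, so the theorem gives $\gamma\le e^{-\Omega(\sqrt m)}$.

### 3.2 A sufficient condition for the gain

Up to the constant in the exponent, the grid is the worst case.

**Theorem 2.** *Let the graph be undirected, or directed and acyclic. Let $\Delta\ge3$ bound the number of edges at any node, and put*
$$h=\min\left\{2\sqrt m,\ \sqrt{6N}\,(1+\ln\Delta)\right\}.$$
*There are synapses $0\le\mathbf B\le\mathbf A$, symmetric in the undirected case, such that*
$$e^{-h}\le Z(u,v)\le2\qquad\text{whenever }D(u,v)<\infty.$$
*Consequently $\gamma\mathbf B$ is correct at every gain $\gamma\le e^{-3h}/(8m)$.*

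*Proof.* Let each node $v$ share a budget among its incident edges:
$$0<a_{v,e}\le1,\qquad\sum_{e\ni v}a_{v,e}\le2. \tag{4}$$
An edge $e$ with ends $u,v$ receives the synapse $a_{u,e}a_{v,e}$.

**Every allocation gives $Z\le2$.** Consider a random walker who leaves $u$ along $e$ with probability $a_{u,e}/2$. After reaching $x$ along $e$, the walker continues along $e'\ne e$ with probability $a_{x,e}a_{x,e'}$, and otherwise stops. These probabilities add up to at most $a_{x,e}(2-a_{x,e})\le1$. The weight of a path is at most twice the probability that the walk begins with it. Distinct shortest paths to $v$ give disjoint events, so $Z(u,v)\le2$.

**Some allocation gives $Z\ge e^{-h}$.** Define the cost of a path as minus the logarithm of its weight. This is a convex function of $a$.

Take any probability distribution on canonical paths. Let $f_v$ and $f_e$ be the probabilities that the path contains $v$ and $e$. The ratios $f_e/f_v$, with $0/0=0$, lie in the closure of the set defined by Eqn 4. The infimum of the expected cost over that set is therefore at most
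$$H=\sum_{(v,e)}f_e\ln t_{v,e},\qquad t_{v,e}=f_v/f_e,$$
where the sum runs over incident pairs with $0<f_e<f_v$.

Draw two paths $P,P'$ independently. In an undirected or acyclic graph, their intersection is empty or a single subpath. So at most two incident pairs $(v,e)$ satisfy $e\in P$, $v\in P'$ and $e\notin P'$. Taking expectations,
$$\sum_{(v,e)}f_e(f_v-f_e)\le2.$$
The Cauchy–Schwarz inequality now gives
$$H^2\le2\sum_{(v,e)}\frac{\ln^2t_{v,e}}{t_{v,e}-1}.$$
There are at most $2m$ terms, and $\ln^2t\le t-1$ for $t\ge1$. Hence $H\le2\sqrt m$.

Each term is also at most $(1+\ln t)^2/t$, which is decreasing for $t\ge3$. At a given node, $\sum_e1/t_{v,e}\le2$. The terms with $t\le\Delta$ therefore contribute at most $2(1+\ln\Delta)^2$, and the others at most $(1+\ln\Delta)^2$. Hence $H^2\le6N(1+\ln\Delta)^2$.

Thus $H\le h$ for every distribution. By the minimax theorem, the infimum over $a$ of the *largest* cost of a canonical path is at most $h$. A limit point of a minimizing sequence gives every canonical path weight at least $e^{-h}$, and it retains the bound $Z\le2$. Apply Lemma 1 with $K=e^h$. ∎

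### 3.3 Machine precision

An analog or fixed-point device must span the range from the weakest response to the strongest. Define the dynamic range as $\log_2(\max Y/\min Y)$ bits. For a correct network on a connected undirected graph of diameter $d$, it lies between $(d-1)\log_2(1/\gamma)$ and $(d+1)\log_2(1/\gamma)$. By Example 2.1, equal synapses need $\Theta(m^2)$ bits in the worst case.

**Corollary 2.1.** *Over connected undirected graphs with at most $m$ edges, the best correct excitatory network has worst-case dynamic range $\Theta(m^{3/2})$ bits.*

*Proof.* The upper bound follows from Theorem 2 and $d\le m$. For the lower bound, attach a path with $M^2$ edges to a corner of the $M\times M$ grid. For walks between grid nodes, the excursions into this path act as a self-connection at the corner. Theorem 1 therefore gives $\log(1/\gamma)=\Omega(M)$, while $d\ge M^2$. ∎

## 4 Extension to directed graphs

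In a directed graph with cycles, two canonical paths can meet many times, in opposite orders. The count used in Theorem 2 then fails. A different construction still gives a sublinear exponent, with only two synaptic strengths.

**Theorem 3.** *There is an absolute constant $C$ such that every directed graph has synapses $\mathbf B$, each equal to $1$ or $N^{-5}$, for which $\gamma\mathbf B$ is correct at every gain*
$$\gamma\le\exp\left(-N^{2/3}\,2^{C\sqrt{\log N}}\right).$$

*Proof.* See Appendix A.1. ∎

## 5 Synapses of arbitrary sign

The proof of Theorem 1 relies on redundant paths adding up. If they can cancel, the grid becomes easy.

**Example 5.1.** Let $q=e^{2\pi i\varphi}$, where $\varphi$ is the golden ratio. On the $M\times M$ grid, give vertical steps the synapse 1. In row $y$, give rightward steps $q^y$ and leftward steps $q^{-y}$.

For two nodes $a$ columns and $b$ rows apart, $Z$ counts lattice paths by area. Up to a phase it is a Gaussian binomial coefficient, so
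$$|Z|=\frac{P_{a+b}}{P_aP_b},\qquad P_k=\prod_{r=1}^k|1-q^r|.$$
It is known that $\liminf P_k>0$ [2] and $\limsup P_k/k<\infty$ [3]. Lemma 1 applies with $K=O(M^2)$, and the network is correct at a gain of order $M^{-8}$.

Cancellation cannot achieve this on all graphs.

**Theorem 4.** *There are directed acyclic graphs with arbitrarily many edges $m$ on which every network, with arbitrary real or complex synapses, can be correct only at gains*
$$\gamma\le\exp\left(-\Omega(m^{1/28})\right).$$

*Proof.* See Appendix A.2. ∎

## 6 Discussion

### 6.1 Related work

Logarithms of walk sums are known to converge to the shortest-path distance, as in Chebotarev's walk distances [4] and the free energy distance of Kivimäki, Shimbo and Saerens [5]. Jing and Meister [1] gave conditions for exact recovery at finite gain, and showed that equal synapses need an exponentially small gain on grids. We know of no earlier bounds for exact recovery when the synapses are optimized.

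The closest reweighting problem is that of Bernstein, Bodwin and Wein [6], who seek edge lengths of small aspect ratio that preserve shortest paths. They prove exponential lower bounds, including one of the form $2^{\Omega(\sqrt N)}$ for an approximate version on acyclic graphs. Their constraints compare individual paths and are trivial to meet for an unweighted input. Ours concern sums over all tied paths.

Several of our tools are borrowed. Counting the points where two canonical paths separate is due to Coppersmith and Elkin [7], and the version for three directed paths is due to Bodwin [8]. Exchanging paths at crossings is the device of Gessel and Viennot [9]. The edge hierarchy in Appendix A.1 is in the spirit of Thorup and Zwick [10]. Example 5.1 is the familiar sum over directed paths in a magnetic field [11]. Appendix A.2 uses Hesse's alternating construction of unique paths [12], and its argument is related to discrepancy bounds for shortest paths [13].

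### 6.2 Applications and limits

Our synapses are computed from the shortest paths of the graph, so they do not give a faster digital algorithm. They show what a designed or trained circuit can represent with one unit per node. The lower bounds apply to any learning rule that produces a network of the stated kind. They concern the exact readout of Eqn 1, and do not address approximate distances or greedy navigation.

Two gaps remain. For excitatory networks on general directed graphs, the worst-case value of $\log(1/\gamma)$ lies between $\Omega(N^{1/2})$ and $N^{2/3+o(1)}$. For complex networks on acyclic graphs, it lies between $\Omega(m^{1/28})$ and $O(m^{1/2})$.

## A Appendix

### A.1 Proof of Theorem 3

We number the edges so that canonical paths running alongside one another must merge. We then keep a few canonical paths at full strength and weaken all other edges.

**Numbering the edges.** Let the *interval* $I(x,y)$ be the set of edges on shortest paths from $x$ to $y$. If $x,x',y',y$ occur in this order on a shortest path, then $I(x',y')\subseteq I(x,y)$. Put
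$$b=\left\lceil(1+2\ln N)\,2^{\sqrt{\log_2N}}\right\rceil,\qquad J=\left\lceil2\sqrt{\log_2N}\right\rceil.$$

Let $L_1$ contain all edges. Given $L_j$, choose $L_{j+1}\subseteq L_j$ to meet every interval that has more than $b$ edges in $L_j$. There are at most $N^2$ intervals, so the greedy hitting set has size at most $(1+2\ln N)|L_j|/b$. Hence $L_{J+1}$ is empty.

The *level* of an edge is the largest $j$ for which it lies in $L_j$. The level of an interval is the largest level of its edges, or 0 if it is empty. An interval of level $j$ misses $L_{j+1}$, so it has at most $b$ edges of level $j$.

Number the edges in order of increasing level. The canonical path from $x$ to $y$ contains the *top edge* of $I(x,y)$, meaning the one with the highest number. A nested family of intervals has at most $bJ$ distinct top edges, because those of level $j$ all lie in its largest member of level $j$.

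**Merging.** Fix a shortest path $Q$. Call a set of its nodes *aligned* if some canonical path visits them in the same order as $Q$.

**Lemma 2.** *Let $v_1,\dots,v_r$ be distinct nodes in order along $Q$, covered by $q$ aligned subsets. Then the sequence can be cut into at most $Fq$ aligned blocks of consecutive terms, where $F=5\cdot6^Jb^3J=2^{O(\sqrt{\log N})}$.*

*Proof.* Let $P_i$ be the canonical path from the first to the last node of the $i$th subset. Define the height of a node as its distance from $v_1$. Height increases by one at each step of each $P_i$.

*A quadratic bound.* Color each term by the least $i$ for which $P_i$ contains it. Suppose a subsequence of $2bJ+3$ terms alternates between colors $i<i'$. Pairing its terms symmetrically about the middle gives $bJ+1$ nested intervals. The two ends of each interval have the same color, and that color alternates from one interval to the next. Some two consecutive intervals have the same top edge. So $P_i$ and $P_{i'}$ share a node within the height range of the subsequence.

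Now suppose an alternating subsequence has $4bJ+8$ terms. Then $P_i$ and $P_{i'}$ share one node below its two middle terms and another above them. The paths coincide in between, so the middle term of color $i'$ lies on $P_i$. This contradicts the coloring rule.

Each pair of colors therefore accounts for at most $4bJ+6\le10bJ$ color changes in the sequence. Cutting at every color change gives at most $5bJq^2$ aligned blocks.

*A linear bound.* We show by induction on $j$ that $5\cdot6^jb^3Jq$ blocks suffice if $I(v_1,v_r)$ has level at most $j$. The case $j=0$ is trivial, and the quadratic bound handles $q\le b^2$. Assume $j\geq 1$ and $q>b^2$.

Cut the sequence greedily into maximal windows whose first and last terms span an interval of level below $j$. Two terms separated by a whole window span an interval of level $j$. The canonical path between them therefore contains an edge of level $j$.

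Delete all edges of level $j$ from the $P_i$. This leaves at most $2q$ end pieces. It leaves at most $b^2$ distinct middle pieces, since each is determined by the two edges of level $j$ in $I(v_1,v_r)$ that bound it. The terms on any piece form an aligned set that meets at most two windows.

The windows can therefore be covered separately, using at most $2(2q+b^2)\le6q$ aligned sets in total. Apply the induction hypothesis to each window. ∎

**Choosing the synapses.** While some canonical path has more than $4N^{2/3}$ edges outside the paths chosen so far, choose it.

We bound the number of rounds by the argument of [8]. Three canonical paths can leave a node by three different edges at only one node. Indeed, given two such nodes, two of the paths would visit them in the same order and so leave the first together. A node of out-degree $t$ in the union accounts for at least $\binom t3\ge t-2$ triples. Hence $p$ canonical paths cover at most $2N+\binom p3$ edges. For $p=\lceil N^{1/3}\rceil$ this is below $4N$, so the process stops with $p\le N^{1/3}$ paths.

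Call the edges on the chosen paths *strong* and give them synapse 1. Give the remaining *weak* edges synapse $N^{-5}$. The stopping rule ensures that
$$Z(u,v)\ge N^{-20N^{2/3}}\qquad\text{whenever }D(u,v)<\infty. \tag{5}$$

**Counting shortest paths.** Let $Q$ be a shortest path from $u$ to $v$ with $j$ weak edges. Divide its strong edges into *runs*: at the first strong edge not yet covered, select a chosen path containing it, and follow that path for as long as it agrees with $Q$.

A *switch* is a node where one run ends and the next begins. Label it by the ordered pair $(P,P')$ of selected paths. The edge of $Q$ leaving the switch belongs to $P'$ and not to $P$.

We claim that the switches with a given label are aligned. Suppose there are at least two, and let $x$ and $y$ be the first and last. If both $P$ and $P'$ visited $y$ before $x$, they would leave $y$ by the same edge. So one of them visits $x$ before $y$. That path contains every intermediate switch $z$ with this label. Since $D(x,z)$ and $D(z,y)$ are both smaller than $D(x,y)$, it visits $z$ between $x$ and $y$. It visits these switches in order of distance from $x$, as $Q$ does. This proves the claim.

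By Lemma 2, the switches split into at most $\Gamma=Fp^2$ aligned blocks. Cutting also at weak edges gives at most $\Gamma+j$ blocks. Within a block, $Q$ joins consecutive switches by a single run, which is canonical. So $Q$ agrees with the canonical path through the whole block.

Each remaining run ends at the first switch of a block, at a weak edge, or at $v$. There are at most $\Gamma+2j+1$ such runs. Each weak edge is itself a canonical path.

Altogether, $Q$ is a concatenation of at most $2\Gamma+4j+1$ canonical paths. It is determined by their endpoints, so there are at most $N^{2\Gamma+4j}$ possibilities for $Q$. Therefore
$$Z(u,v)\le\sum_{j\ge0}N^{2\Gamma+4j}N^{-5j}\le2N^{2FN^{2/3}}. \tag{6}$$
Eqns 5 and 6 and Lemma 1 prove the theorem. ∎

### A.2 Proof of Theorem 4

We use a small gadget that no choice of synapses can balance exactly. We then show that, for some placement of these gadgets, the errors cannot cancel along all long paths.

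**Sites and lines.** Let $T$ be a large even integer, $s=6T^2$, and $\mathcal G=\mathbb Z_{sT}\times\mathbb Z_{sT}\times\mathbb Z_{s^2T}$. The *sites* are the pairs $(x,t)$ with $x\in\mathcal G$ and layer $0\le t\le T$. For $t<T$ and each label $j\in\{0,\dots,s-1\}$, a *link* leads from $(x,t)$ to
$$(x+(j,0,j^2),\,t+1)\ \text{ if $t$ is even},\qquad(x+(0,j,j^2),\,t+1)\ \text{ if $t$ is odd}.$$

A *line* runs from layer 0 to layer $T$ with labels $j,l,j,l,\dots$. The moduli are large enough that the total displacement determines the sum of the labels of each parity of layer, and the sum of all their squares. By strict convexity, a line is the only sequence of links between its ends. Two sites at least two layers apart lie on at most one line, because their displacement determines $j$ and $l$.

Call a site *odd* if its layer is odd, and let $n=|\mathcal G|T/2$ be the number of odd sites. There are $2ns$ links and $2ns^2/T$ lines. Each site lies on one line for each pair $(j,l)$. Each link lies on $s$ lines, one for each value of the other label.

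**The graphs.** The *gadget* is a grid with two rows and three columns, directed right and up. Name its nodes by the residues mod 6, and write $a\preceq b$ if $b$ is reachable from $a$.

For a set $U$ of odd sites, form the acyclic graph $G_U$ by replacing each site in $U$ with a gadget. A link with label $j$ attaches to a gadget at node $j\bmod6$. Every $G_U$ has $m=\Theta(ns)=\Theta(T^{14})$ edges. Call a line *open* if the residues of its labels satisfy $j\preceq l$.

For each $U$, choose any network on $G_U$ that is correct at some gain $\gamma_U$, and put $\kappa=\max_U\frac12\ln(1/\gamma_U)$. It suffices to show that $\kappa=\Omega(\sqrt T)$, whatever networks are chosen.

For a link $e$, let $\psi_e=\ln|B(e)|$. For $a\preceq b$, let $\phi_g(a,b)=\ln|Z(a,b)|$ within the gadget at $g$, and set $\phi_g=0$ if $g\notin U$. For an open line $\Lambda$ with labels $j,l$, let
$$\Phi_\Lambda=\sum_{e\in\Lambda}\psi_e+\sum_{\text{odd }g\in\Lambda}\phi_g(j\bmod6,\ l\bmod6).$$
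Apart from the zeros just assigned, each of these quantities is $\ln|Z|$ for a pair of nodes between which all walks have equal length. For such a pair $Y=\gamma_U^DZ$, so Eqn 1 gives
$$|\psi_e|,\ |\phi_g(a,b)|,\ |\Phi_\Lambda|\le\kappa. \tag{7}$$

**Every gadget has a defect.** For distinct $a\preceq b\preceq c$, define
$$\chi_g(a,b,c)=\phi_g(a,b)+\phi_g(b,c)-\phi_g(a,c)-\phi_g(b,b),$$
where the last term is zero. These numbers vanish for $g\notin U$. We claim that for $g\in U$, one of them has absolute value at least an absolute constant $\varepsilon>0$.

Let $w_0,w_1,w_2$ be the weights of the three corner-to-corner paths, ordered by the column in which they step up. Divide them by their sum, which is nonzero by Eqn 1. Each of $w_0$, $w_2$, $w_0+w_1$ and $w_1+w_2$ is the share of the paths through one node, so the logarithm of its modulus is a value of $\chi_g$. Splitting the middle path at both its inner nodes shows that $\ln|w_1|$ is a sum of two such values.

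If the claim failed, a limit would satisfy $w_0+w_1+w_2=1$ and
$$|w_0|=|1-w_0|=|w_2|=|1-w_2|=|w_1|=1.$$
But then $w_0,w_2\in\{e^{\pm i\pi/3}\}$, which makes $|w_1|$ equal to $0$ or $\sqrt3$. This proves the claim.

Collect all the values $\chi_g(a,b,c)$ into a vector $\chi^U$. By the Gilbert–Varshamov bound, there are at least $e^{n/8}$ sets $U$ whose pairwise symmetric differences have size at least $n/4$. Their vectors are pairwise at least $\varepsilon\sqrt n/2$ apart.

Sudakov's inequality [14] states that if $k$ vectors are pairwise at Euclidean distance at least $\delta$, their largest inner product with a standard Gaussian vector $\xi$ has expectation $\Omega(\delta\sqrt{\ln k})$. Thus
$$\mathbb E\max_U\langle\xi,\chi^U\rangle=\Omega(n). \tag{8}$$

**The lines constrain the defects.** Fix one triple $(a,b,c)$, and write $\xi_g$ and $\chi_g$ for the corresponding coordinates. For a line with labels $j,l$, put
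$$\sigma_\Lambda=(\mathbf 1_{j\equiv a}-\mathbf 1_{j\equiv b})(\mathbf 1_{l\equiv b}-\mathbf 1_{l\equiv c}),\qquad\beta_\Lambda=\sigma_\Lambda\sum_{\text{odd }g\in\Lambda}\xi_g,$$
with congruences mod 6. Only open lines have $\sigma_\Lambda\ne0$. Expand $\sum_\Lambda\beta_\Lambda\Phi_\Lambda$, and separate the terms in which $\xi$ and $\phi$ belong to the same site:
$$\sum_\Lambda\beta_\Lambda\Phi_\Lambda=\left(\frac s6\right)^2\sum_g\xi_g\chi_g+\sum_e\eta_e\psi_e+\sum_g\sum_{(a',b')}\eta_{g,a',b'}\,\phi_g(a',b').$$
Here $(a',b')$ ranges over $\{a,b\}\times\{b,c\}$. The coefficients $\beta$ and $\eta$ are centered Gaussian variables that do not depend on $U$. Their variances are bounded as follows.

- Each $\beta_\Lambda$ has variance at most $T$.
- In $\eta_e=\sum_{\Lambda\ni e}\beta_\Lambda$, the variable at the odd end of $e$ cancels, because $\sum_{\Lambda\ni e}\sigma_\Lambda=0$. Every other odd site lies on at most one of these $s$ lines. The variance is at most $sT$.
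- The coefficient $\eta_{g,a',b'}$ involves only sites other than $g$ on at most $s^2$ lines through $g$, each at most once. The variance is at most $s^2T$.

Together with Eqn 7, these bounds give
$$\left(\frac s6\right)^2\mathbb E\max_U\sum_g\xi_g\chi_g^U\le\kappa\left(\frac{2ns^2}{T}\sqrt T+2ns\sqrt{sT}+4ns\sqrt T\right)=O\!\left(\frac{\kappa ns^2}{\sqrt T}\right).$$
Summing over the constant number of triples yields $\mathbb E\max_U\langle\xi,\chi^U\rangle=O(\kappa n/\sqrt T)$. Comparison with Eqn 8 gives $\kappa=\Omega(\sqrt T)=\Omega(m^{1/28})$. ∎

## References

1. Z. Jing and M. Meister. A fast algorithm for All-Pairs-Shortest-Paths suitable for neural networks. arXiv:2308.07403.
2. S. Grepstad, L. Kaltenböck and M. Neumüller. A positive lower bound for $\liminf_{N\to\infty}\prod_{r=1}^N|2\sin\pi r\varphi|$. *Proc. Amer. Math. Soc.* 147, 2019.
3. C. Aistleitner, N. Technau and A. Zafeiropoulos. On the order of magnitude of Sudler products. *Amer. J. Math.* 145, 2023. arXiv:2002.06602, Theorem 3.
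4. P. Chebotarev. The walk distances in graphs. *Discrete Appl. Math.* 160, 2012.
5. I. Kivimäki, M. Shimbo and M. Saerens. Developments in the theory of randomized shortest paths with a comparison of graph node distances. *Physica A* 393, 2014.
6. A. Bernstein, G. Bodwin and N. Wein. Are there graphs whose shortest path structure requires large edge weights? *ITCS*, 2024. arXiv:2308.13054.
7. D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM J. Discrete Math.* 20, 2006.
8. G. Bodwin. Linear size distance preservers. *SODA*, 2017. arXiv:1605.01106.
9. I. Gessel and G. Viennot. Binomial determinants, paths, and hook length formulae. *Adv. Math.* 58, 1985.
10. M. Thorup and U. Zwick. Approximate distance oracles. *J. ACM* 52, 2005.
11. T. Blum and Y. Shapir. Lattice magnetic walks. arXiv:cond-mat/9310024.
12. W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.
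13. G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay and C. Wang. The discrepancy of shortest paths. *ICALP*, 2024. arXiv:2401.15781.
14. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*, Chapter 3. Springer, 1991.
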